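\documentclass[preprint]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\begin{frontmatter}

\title{A Sharp Square-Summability Threshold for Finite-Time Stabilization of Second-Order Bilinear Systems by Nonnegative Damping, with Applications to Strings and Plates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study finite-time stabilization of $y''+a(t)y'+\Omega^2y=0$, where $\Omega$ is positive with discrete spectrum and the control $a$ is a nonnegative measurable scalar function. Every state is observable, but the control operator is not coercive. We construct one time-dependent, unbounded damping that stops all solutions whenever the frequencies form finitely many arithmetic progressions up to square-summable errors. This tolerance is sharp. If $\eps_n\le1$ decreases to zero, $\sum\eps_n^2=\infty$, and the frequencies are drawn independently and uniformly from the intervals $[n\pi-\eps_n,n\pi+\eps_n]$, then almost surely no nonnegative damping law stabilizes the system in finite time, even locally. We also prove an arithmetic necessary condition for arbitrary discrete spectra. As a result, a string made of two materials of different impedances can be stopped if and only if the two travel times are commensurable. A hinged rectangular plate whose squared aspect ratio is not a Liouville number can be stopped if and only if that number is rational.
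\end{abstract}

\begin{keyword}
Bilinear systems \sep Finite-time stabilization \sep Time-dependent damping \sep Random frequencies \sep Arithmetic progressions.
\end{keyword}
\end{frontmatter}

\section{Introduction}
This paper concerns the bilinear system
\begin{equation}\label{bil}
\frac{d}{dt}Y(t)=AY(t)+u(t)BY(t),\qquad A(y,p)=(p,-\Omega^2y),\quad B(y,p)=(0,p),
\end{equation}
on $\mathcal H=D(\Omega)\times H$, where $\Omega$ is a positive self-adjoint operator with compact resolvent on a real Hilbert space $H$. The scalar control is \emph{passive}: $u=-a$, with $a$ a nonnegative measurable function. The system then reads
\begin{equation}\label{sys}
y''(t)+a(t)y'(t)+\Omega^2y(t)=0 .
\end{equation}
We ask when it can be brought to zero in finite time.

Finite-time stabilization in Hilbert spaces is well developed for coercive control operators; see for instance \cite{PCR,Ou}. To go further, Fenza, Labbadi and Ouzahra \cite{FLO} split off the unobservable subspace $\mathcal W$ and observed that the semigroup must be nilpotent on it. They obtained finite-time stability by a passive feedback under four assumptions $(\mathbf H_1)$--$(\mathbf H_4)$, and proposed the string with velocity control as an application. For \eqref{bil} we have $\mathcal W=\{0\}$, and $(\mathbf H_1)$, $(\mathbf H_3)$, $(\mathbf H_4)$ hold, while $(\mathbf H_2)$ fails (Remark \ref{rem}). This system therefore tests how far their theorem can be extended. The recent notes \cite{Ou} give polynomial decay for the string, and a nilpotency obstruction when $\ker B$ is invariant, which is not the case here.

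The closest work on \eqref{sys} is by Ghisi, Gobbino and Haraux \cite{GGH}. They obtained decay faster than every exponential with locally integrable dampings, which cannot give extinction. Their pulses treat one frequency $\omega$ at a time, at a cost $\pi/(2\omega)$, and they doubted that time could be saved without rationality conditions. These costs have an infinite sum for strings and plates. Extinction of a string by the space-dependent damping $2/x$ was discovered by Castro and Cox \cite{CC}; see also \cite{FHS}.

We show that, for passive controls, the answer depends on the fine position of the frequencies.
\begin{itemize}
\item Finitely many arithmetic progressions with $\ell^2$ errors can always be stopped, by a time-dependent damping that is independent of the state (Theorem \ref{suff}).
\item For frequencies $n\pi+\eps_n\xi_n$, with $\eps_n\le 1$ decreasing to zero and $\xi_n$ independent and uniform in $[-1,1]$, finite-time stabilization is almost surely impossible when $\sum\eps_n^2=\infty$ (Theorem \ref{random}).
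\item For any spectrum, finite-time stabilization forces the frequencies onto asymptotic arithmetic progressions, apart from a set of arbitrarily small density (Theorem \ref{rigid}).
\end{itemize}
In particular, the uniform string can be stopped, while arbitrarily small compact perturbations of it cannot be stopped by any passive feedback. Theorem \ref{random} is a nonlinear relative of Littlewood's theorem that a random series with coefficients outside $\ell^2$ is almost surely not a Fourier--Stieltjes series \cite[Ch.~V]{Zy}. Here the control may be non-integrable, and it may distribute the frequencies among infinitely many stages after seeing all of them.

Section 2 collects the tools. Section 3 proves the two obstructions, and Section 4 constructs the dampings. Section 5 treats strings, networks, beams and plates, and Section 6 concludes.

\section{Review on damped oscillators and auxiliary results}
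A \emph{damping} is a measurable function $a:[0,T]\to[0,\infty)$. No integrability is assumed. Put
\[
e_1=\begin{pmatrix}1\\0\end{pmatrix},\qquad J=\begin{pmatrix}0&1\\-1&0\end{pmatrix},\qquad P=\begin{pmatrix}0&0\\0&1\end{pmatrix},\qquad S=I-2P .
\]
In the variable $z=(y,y'/\omega)$, the oscillator $y''+ay'+\omega^2y=0$ becomes
\begin{equation}\label{ode}
z'=(\omega J-a(t)P)z .
\end{equation}
Solutions are absolutely continuous, so $az_2\in L^1$. For real $\omega$ the norm $|z|$ is nonincreasing, which gives forward uniqueness.

Suppose that $m=\int_s^ta$ is finite. Since $-P=(S-I)/2$ and $SJ=-JS$, iterating Duhamel's formula gives the propagator
\begin{equation}\label{kac}
U(t,s;\omega)=e^{-m/2}\sum_{p\ge0}\ \int_{s<t_1<\dots<t_p<t}e^{\omega\sigma J}S^p\prod_{i=1}^p\frac{a(t_i)}2\,dt_i ,
\end{equation}
where $\sigma=(t-t_p)-(t_p-t_{p-1})+\dots\pm(t_1-s)$, and $\sigma=t-s$ for $p=0$. The weights have total mass one, and $|\sigma|\le t-s$. This is Kac's representation of the telegraph equation \cite{Kac}.

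\begin{lemma}\label{prop}
For any damping, the propagators $U^{(k)}(t,s;\omega)$ of $a_k=\min(a,k)$ converge locally uniformly in $\omega\in\mathbb C$. Their limit $U$ has the following properties.
\begin{enumerate}
\item[(i)] $U(t,s)=U(t,r)U(r,s)$ for $s\le r\le t$, and every solution of \eqref{ode} with $\omega\in\R$ satisfies $z(t)=U(t,s)z(s)$.
\item[(ii)] $Ue_1=U^Te_1=e_1$ at $\omega=0$, and $\|\partial_\omega^dU\|\le(t-s)^d$ on $\R$ for $d\ge0$. The entry $U_{11}$ has at most $e(t-s)R$ zeros in $(0,R]$.
\item[(iii)] If $m=\int_s^ta<\infty$, then $U$ is the Fourier transform of a finite matrix-valued measure on $[s-t,t-s]$. For real $\omega$ we have $\|U^{-1}\|\le e^m$, and $U-e^{-m/2}e^{\omega(t-s)J}\to0$ as $\omega\to\infty$.
\end{enumerate}
\end{lemma}
\noindent\textbf{Proof}. The coefficient of $\omega^d$ in $U^{(k)}$ is an integral over a simplex of volume $(t-s)^d/d!$. Its integrand is a product of matrices $J$ and $\operatorname{diag}(1,e^{-\int a_k})$. Dominated convergence gives the limit and the composition rule. For a solution $z$, Duhamel's formula gives $|z(t)-U^{(k)}z(s)|\le\int_s^t(a-a_k)|z_2|\to0$.

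By \eqref{kac}, the matrices $U^{(k)}$ satisfy the derivative bounds and $\|U^{(k)}\|\le e^{(t-s)|\omega|}$. These bounds pass to the limit, and Jensen's formula on the disc of radius $eR$ bounds the number of zeros. For (iii), use $|z|'\ge-a|z|$ and \eqref{kac}. In each term with $p\ge1$ the distribution of $\sigma$ is absolutely continuous, so the Riemann--Lebesgue lemma applies. \qed

\begin{theorem}[Warren \cite{Wa}]\label{warren}
A family of $n$ real polynomials of degree at most $D$ in $p\le n$ variables takes at most $(4eDn/p)^p$ sign patterns in $\{-1,1\}^n$.
\end{theorem}

\begin{theorem}[Ingham \cite{In}]\label{ingham}
If the real numbers $\lambda_n$ are at mutual distance at least $2\pi$, then $\int_0^2|\sum c_ne^{i\lambda_nt}|^2dt$ is bounded above and below by positive multiples of $\sum|c_n|^2$.
\end{theorem}

We also use the Calder\'on--Zygmund decomposition \cite{St}. Given a finite measure $\mu$ and $\lambda>0$, take the maximal dyadic intervals $Q$ with $|\mu|(Q)>\lambda|Q|$. Then $\mu=g\,d\sigma+\sum_Qb_Q$, where $g\in L^1\cap L^\infty$, each $b_Q$ is carried by $Q$ and has integral zero, $\sum\|b_Q\|\le2\|\mu\|$, and $\sum|Q|\le\|\mu\|/\lambda$.

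\section{Obstructions to finite-time stability}
\subsection{Problem statement}
Let $(\phi_k)$ be an orthonormal basis of eigenvectors of $\Omega$, and let $\Lambda\subset(0,\infty)$ be the set of its distinct eigenvalues, the \emph{frequencies}. A solution of \eqref{sys} is a curve $(y,y')\in C([0,T];\mathcal H)$ whose modes solve \eqref{ode}. This includes every mild solution of \eqref{bil} with $uBY\in L^1(0,T;\mathcal H)$. The energy is nonincreasing, so Lyapunov stability is automatic.

\begin{definition}
System \eqref{sys} is \emph{passively stabilizable} (in time $T$) if there is one damping on an interval $[0,T]$ for which every initial state has a solution that vanishes at time $T$.
\end{definition}

Our obstructions use only the following consequence of this property.

\medskip\noindent
$(\mathbf S)$ There is a damping on some $[0,T]$ such that, for every $\omega\in\Lambda$, equation \eqref{ode} has a solution with $z(0)=e_1$ and $z(T)=0$.

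\medskip\noindent
Condition $(\mathbf S)$ holds as soon as some passive control stops a single state $(y_0,0)$ with all $\langle y_0,\phi_k\rangle\ne0$. There are such states arbitrarily close to $0$. \emph{The failure of $(\mathbf S)$ therefore rules out even local finite-time stabilization by any passive feedback, whether static, dynamic or time-varying.}

\begin{remark}\label{rem}
For \eqref{bil}, $\mathcal W=\{0\}$ and $B$ is an orthogonal projection, which gives $(\mathbf H_1)$, $(\mathbf H_3)$ and $(\mathbf H_4)$ of \cite{FLO}. Assumption $(\mathbf H_2)$ asks that $\langle AY,BY\rangle\le\varphi(Y)\|BY\|^2$ with $Y\mapsto\varphi(Y)BY$ Lipschitz. If $\Omega\phi_1=\omega\phi_1$ and $Y_s=(\phi_1,-s\phi_1)$, it forces $\|\varphi(Y_s)BY_s\|\ge\omega^2$ for $s>0$, whereas $BY_0=0$. So $(\mathbf H_2)$ fails. The same computation applies to the wave example in \cite[Section 5.3]{FLO}, which is thus not covered by the theorem there.
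\end{remark}

\subsection{Arithmetic structure of the frequencies}
An increasing sequence $(\zeta_k)$ is an \emph{asymptotic progression of step $h>0$} if
\[
\frac1n\sum_{k\le n}|\zeta_{k+1}-\zeta_k-h|\longrightarrow0 .
\]

\begin{theorem}\label{rigid}
Assume $(\mathbf S)$. Then there are finitely or countably many asymptotic progressions $Z_j$, of steps $\pi/L_j$ with $\sum L_j\le T$, such that for all $r$ and $R$
\begin{equation}\label{cover}
\#\big\{\omega\in\Lambda\setminus(Z_1\cup\dots\cup Z_r):\ \omega\le R\big\}\le eR\sum_{j>r}L_j .
\end{equation}
In particular $T\ge\pi\limsup_{R\to\infty}\#(\Lambda\cap(0,R])/R$. Moreover, every subset of $\Lambda$ of positive upper density meets some $Z_j$ in a set of positive upper density.
\end{theorem}

The proof uses the Pr\"ufer angle on an interval $(\alpha,\beta)$ inside which $a$ is locally integrable. Let $L=\beta-\alpha$, $0<\delta<L/2$, $\ell=L-2\delta$ and $m=\int_{\alpha+\delta}^{\beta-\delta}a$. Consider the functions of $\omega$
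\begin{equation}\label{vMw}
v=U(\alpha+\delta,\alpha)e_1,\qquad M=U(\beta-\delta,\alpha+\delta),\qquad w=U(\beta,\beta-\delta)^Te_1 ,
\end{equation}
and $f=U_{11}(\beta,\alpha)=w^TMv$.

\begin{lemma}\label{phase}
The vectors $v,w$ do not vanish on $\R$. There are continuous functions $\Theta,\chi$ on $[0,\infty)$, vanishing at $0$, such that
\begin{enumerate}
\item[(i)] $f=|w|\,|Mv|\cos\Theta$;
\item[(ii)] $\Theta(\omega')-\Theta(\omega)\ge\ell e^{-m}(\omega'-\omega)$ for $\omega'\ge\omega$;
\item[(iii)] $\chi$ is nondecreasing, $\chi(\omega)\le4\delta\omega+2\pi$, and $\Theta(\omega)-\ell\omega-\chi(\omega)$ has a finite limit as $\omega\to\infty$.
\end{enumerate}
\end{lemma}
\noindent\textbf{Proof}. By Lemma \ref{prop}, $|U(t,\alpha)e_1-e_1|\le|\omega|(t-\alpha)$, and $U(\alpha+\delta,t)$ is invertible for $t>\alpha$. Taking $t$ close to $\alpha$ gives $v\ne0$. Writing $z=|z|(\cos\theta,-\sin\theta)$ turns \eqref{ode} into
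\begin{equation}\label{prufer}
\theta'=\omega-a\sin\theta\cos\theta .
\end{equation}
For bounded $a$ and $\theta(\alpha)=0$, the angle is nondecreasing in $\omega$. It needs time at least $\pi/(2\omega)$ to cross each interval $[k\pi,k\pi+\pi/2]$, so $\theta(\alpha+\delta)\le2\delta\omega+\pi$. Truncate $a$ and pass to the limit, which is possible because $v\neq0$. We get $v=|v|(\cos\theta_-,-\sin\theta_-)$, where $\theta_-$ is continuous and nondecreasing, $\theta_-(0)=0$ and $\theta_-\le2\delta\omega+\pi$.

Since $(\omega J-aP)^T=S(\omega J-aP)S$, the vector $Sw$ is the vector $v$ of the time-reversed damping. Hence $w=|w|(\cos\theta_+,\sin\theta_+)\ne0$, where $\theta_+$ has the same properties.

Solve \eqref{prufer} on $[\alpha+\delta,\beta-\delta]$ starting from $\theta_-$, and call the final value $\theta_*$. Put $\Theta=\theta_*+\theta_+$ and $\chi=\theta_-+\theta_+$. Then (i) holds. The difference $D$ between the angles for $\omega'$ and $\omega$ starts nonnegative and satisfies $D'\ge\omega'-\omega-a|D|$, which gives (ii). By Lemma \ref{prop}(iii), $\theta_*-\theta_--\ell\omega$ tends to $0$ modulo $2\pi$. Being continuous, it converges. \qed

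\medskip\noindent\textbf{Proof of Theorem \ref{rigid}}.
\textit{Step 1: Splitting the time interval.} Decrease $T$ to the supremum of the extinction times of the modes. Let $\Sigma$ be the closed set consisting of $0$, $T$ and the points near which $a$ is not integrable. For each mode, $z_2$ is continuous and $az_2\in L^1$, so $z_2=0$ on $\Sigma$. Hence $z_2'=0$ almost everywhere on $\Sigma$, and \eqref{ode} gives $z=0$ almost everywhere on $\Sigma$. Thus $\Sigma$ has measure zero before each extinction time, and $|\Sigma|=0$.

Let $I_j=(\alpha_j,\beta_j)$ be the components of $[0,T]\setminus\Sigma$. Their lengths $L_j$ sum to $T$. Let $Z_j$ be the set of positive zeros of $f_j=U_{11}(\beta_j,\alpha_j)$. For $s<t$ in $\Sigma$ we have $z_1(t)=U_{11}(t,s;\omega)z_1(s)$. Partition $[0,T]$ by the endpoints of $I_1,\dots,I_r$. Since $z_1(0)=1$ and $z_1(T)=0$, each $\omega\in\Lambda$ is a zero of the factor $U_{11}$ of one of the pieces. The pieces other than $I_1,\dots,I_r$ have total length $\sum_{j>r}L_j$, so Lemma \ref{prop}(ii) gives \eqref{cover}.

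\textit{Step 2: The zeros of one factor.} By Lemma \ref{phase}, $Z_j=\{\zeta_k\}$ with $\Theta(\zeta_k)=(k-\frac12)\pi$, and
\[
\ell(\zeta_{k+1}-\zeta_k)\le\pi+o(1),\qquad k\pi\le(\ell+4\delta)\zeta_k+O(1).
\]
Let $h=\pi/L_j$ and $x_k=\zeta_{k+1}-\zeta_k-h$. As $\delta$ is arbitrary, we get $x_k^+\to0$ and $\liminf\frac1n\sum_{k\le n}x_k\ge0$. Since $|x_k|=2x_k^+-x_k$, the set $Z_j$ is an asymptotic progression of step $h$. It has density $L_j/\pi$, and the last two assertions follow from \eqref{cover} by letting $r$ increase. \qed

\subsection{Random perturbations of a progression}
\begin{theorem}\label{random}
Let $1\ge\eps_1\ge\eps_2\ge\cdots$ tend to zero, with $\sum\eps_n^2=\infty$. Let $\xi_n$ be independent and uniform in $[-1,1]$, and let $\Lambda=\{\omega_n\}_{n\ge1}$ with $\omega_n=n\pi+\eps_n\xi_n$. Then $(\mathbf S)$ fails almost surely.
\end{theorem}

The idea is that, on infinitely many dyadic blocks, the functions $f_j$ are described accurately by too few parameters to locate the random frequencies. In this subsection $N$ runs over the powers of $2$, and
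\[
\mathcal B_N=\Z\cap(N,2N],\qquad W_n=[n\pi-1,n\pi+1].
\]
The windows $W_n$, $n\in\mathcal B_N$, lie in $[N,8N]$ and are at mutual distance greater than $1$. Given $\kappa\in(0,1]$, we write $d=\lceil\kappa N\rceil$. The next two lemmas approximate the three factors in \eqref{vMw}.

\begin{lemma}\label{ends}
Let $\delta\le\kappa^2/2000$, and let $\tilde v$ be the Taylor polynomial of $v$ at $0$ of degree $d-1$. Then $|v-\tilde v|\le2^{1-d}|v|$ on $W_n$ for all $n\in\mathcal B_N$, with fewer than $d$ exceptions. The same holds for $w$.
\end{lemma}
\noindent\textbf{Proof}. Put $\rho=(8\delta N)^d/d!$ and $\Gamma=(16N)^d/d!\ge1$. Then
\[
\rho\Gamma\le(128e^2\delta N^2/d^2)^d\le2^{-d}.
\]
Since $|v^{(d)}|\le\delta^d$, we have $|v-\tilde v|\le\rho$ on $[0,8N]$. It remains to show that $|v|<1/(2\Gamma)$ cannot hold at points $x_1<\dots<x_d$ of $d$ different windows. For such points $|x_i-x_j|\ge|i-j|$. Lagrange interpolation of the first component of $v$, evaluated at $0$, would give
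\[
1<\frac1{2\Gamma}\sum_{i=1}^d\frac{(8N)^{d-1}}{(i-1)!\,(d-i)!}+\rho=\frac1{2\Gamma}\,\frac{(16N)^{d-1}}{(d-1)!}+\rho\le1,
\]
a contradiction. \qed

\begin{lemma}\label{middle}
Let $M(\omega)=\int e^{i\omega\sigma}d\mu(\sigma)$, where $\mu$ is a finite matrix-valued measure on $[-T,T]$. There are sets $E_N\subset\Z\cap[-4(T+1)N,4(T+1)N]$ with $\#E_N\le\kappa N$, and sums $M_N(\omega)=\sum_{k\in E_N}c_{N,k}e^{i\omega k/(4N)}$, such that
\[
\sum_N\sum_{n\in\mathcal B_N}\sup_{W_n}\|M-M_N\|^2<\infty .
\]
\end{lemma}
\noindent\textbf{Proof}. Choose $\gamma\in C_c^\infty(0,\pi)$ equal to $1$ on $[1/4,2]$. Define the Schwartz function $\Psi(x)=\frac1{2\pi}\int\gamma(\xi)e^{-i\xi x}d\xi$. Expansion in Fourier series gives, for $|\omega|\le4\pi N$,
\begin{equation}\label{samp}
\gamma\Big(\frac\omega{4N}\Big)M(\omega)=\sum_{k\in\Z}c_{N,k}(\mu)e^{i\omega k/(4N)},\qquad c_{N,k}(\mu)=\int\Psi(k-4N\sigma)\,d\mu(\sigma).
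\end{equation}
The left side equals $M$ on $[N,8N]$. The terms with $|k|>4(T+1)N$ contribute $O(N^{-2})$ uniformly, and can be dropped. For a sum $F=\sum c_ke^{i\omega k/(4N)}$ over the remaining $k$, the Sobolev inequality and Parseval's identity give
\[
\sum_{n\in\mathcal B_N}\sup_{W_n}\|F\|^2\le C\int_N^{8N}\big(\|F\|^2+\|F'\|^2\big)\le C_TN\sum\|c_k\|^2 .
\]
So it suffices to find $E_N\subset\Z$ with $\#E_N\le\kappa N$ and
\begin{equation}\label{goal}
\sum_NN\sum_{k\notin E_N}\|c_{N,k}(\mu)\|^2<\infty .
\end{equation}

Write $\mu=g\,d\sigma+b$, $b=\sum b_Q$, by the Calder\'on--Zygmund decomposition with $\sum|Q|\le\kappa/32$. By Parseval's identity in \eqref{samp}, $N\sum_k\|c_{N,k}(g)\|^2$ is at most $C\int\|\gamma(\omega/4N)\hat g(\omega)\|^2d\omega$. This is summable in $N$, because $g\in L^2$.

Let $E_N'$ be the set of $k$ such that $k/(4N)$ lies in the concentric triple of some $Q$ with $4N|Q|\ge1$. Then $\#E_N'\le16N\sum|Q|\le\kappa N/2$. Moreover
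\[
\sum_{k\notin E_N'}\|c_{N,k}(b_Q)\|\le C\|b_Q\|\min\Big(4N|Q|,\frac1{4N|Q|}\Big).
\]
Indeed, if $4N|Q|<1$ we use that $b_Q$ has integral zero, and otherwise that $|k-4N\sigma|\ge4N|Q|$ for $\sigma\in Q$. Summing over $N$ and $Q$ shows that the numbers $s_N=\sum_{k\notin E_N'}\|c_{N,k}(b)\|$ are summable. Form $E_N$ by adding to $E_N'$ the other indices with $\|c_{N,k}(b)\|>2s_N/(\kappa N)$. There are at most $\kappa N/2$ of them. Then $N\sum_{k\notin E_N}\|c_{N,k}(b)\|^2\le2s_N^2/\kappa$, and \eqref{goal} follows. \qed

\medskip\noindent\textbf{Proof of Theorem \ref{random}}.
\textit{Step 1: Few sign patterns.} Fix integers $r,T\ge1$, and an integer $K$ with $(6/K)^{1/(4r)}\le e^{-3}$. Introduce the test points
\[
x_{n,i}=n\pi+\eps_n(-1+2i/K),\qquad n\in\mathcal B_N,\quad 0\le i\le K .
\]
Let $\mathcal F_N$ be the class of functions $\tilde f=\tilde w^T\tilde M\tilde v$ of the following form. The vectors $\tilde v,\tilde w$ are real polynomials of degree less than $d$, and $\tilde M=\operatorname{Re}\sum_{k\in E}C_ke^{i\omega k/(4N)}$. Here the $C_k$ are complex $2\times2$ matrices, and $E$ is a set of $d$ integers in $[-4(T+1)N,4(T+1)N]$.

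For fixed $E$, the $(K+1)N$ values $\tilde f(x_{n,i})$ are nonzero cubic polynomials in $12d$ real parameters. By Theorem \ref{warren}, the number of patterns $(\operatorname{sign}\tilde f(x_{n,i}))$ without zero entries is at most
\[
\Big(\frac{9e(T+1)N}d\Big)^d\Big(\frac{e(K+1)N}d\Big)^{12d},
\]
where the first factor counts the sets $E$. Fix $\kappa=\kappa(r,T)\le1/(100r)$ so small that this is at most $e^N$ for large $N$.

\textit{Step 2: A probability estimate.} Say that a pattern $(s_{n,i})$ \emph{locates} $\omega_n$ if, for one sign $\varsigma=\pm1$,
\[
s_{n,i}=\varsigma\operatorname{sign}(x_{n,i}-\omega_n)\quad\text{whenever }|x_{n,i}-\omega_n|\ge2\eps_n/K .
\]
Two values of $\omega_n$ located with the same $\varsigma$ differ by at most $6\eps_n/K$, since otherwise a test point between them gives a conflict. So a fixed pattern locates $\omega_n$ with probability at most $6/K$, independently for different $n$. Let $\mathcal E_N$ be the event that one of the patterns of Step 1 locates at least $N/(4r)$ of the $\omega_n$, $n\in\mathcal B_N$. For large $N$,
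\[
\mathbb P(\mathcal E_N)\le e^N2^N(6/K)^{N/(4r)}\le e^{-N}.
\]
By the Borel--Cantelli lemma, almost surely only finitely many $\mathcal E_N$ occur, for every pair $(r,T)$. It remains to show that $(\mathbf S)$ makes infinitely many of them occur for some pair.

\textit{Step 3: Choice of the blocks.} Assume $(\mathbf S)$, and let the integer $T$ bound the stopping time. With the notation of the proof of Theorem \ref{rigid}, choose $r$ such that $8e\sum_{j>r}L_j\le1/2$. By \eqref{cover}, for every $N$ there is $j\le r$ such that $f_j(\omega_n)=0$ for at least $N/(2r)$ indices $n\in\mathcal B_N$.

Take $K,\kappa$ from Step 1, and fix $\delta\le\kappa^2/2000$ with $2\delta<\min_{j\le r}L_j$. For each $j\le r$, factor $f_j$ as in \eqref{vMw}. Take $\tilde v,\tilde w$ from Lemma \ref{ends} and $\tilde M=\operatorname{Re}M_N$ from Lemma \ref{middle}, adding zero coefficients if $\#E_N<d$. This gives $\tilde f_j\in\mathcal F_N$. Put
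\[
\Delta_{j,n}=2^{-d}+\sup_{W_n}\|M-\tilde M\|,\qquad D_N=\sum_{j\le r}\sum_{n\in\mathcal B_N}\Delta_{j,n}^2 .
\]
Then $\sum_ND_N<\infty$, whereas $\sum_NN\eps_{2N}^2=\infty$ by Cauchy condensation. Hence $D_N=o(N\eps_{2N}^2)$ along a sequence of $N$. From now on $N$ is a large member of this sequence.

\textit{Step 4: Locating the frequencies.} Fix $\eta\in(0,1)$ with $17K\eta<\ell e^{-2m}$ for each of the intervals $I_1,\dots,I_r$. For the index $j$ found in Step 3, discard the following $n\in\mathcal B_N$:
\begin{itemize}
\item the fewer than $2d$ exceptions of Lemma \ref{ends};
\item those for which $\chi$ increases by more than $\pi/4$ on $W_n$, at most $41\delta N+8$ in number by Lemma \ref{phase}(iii);
\item those with $\Delta_{j,n}>\eta\eps_n$, at most $D_N/(\eta\eps_{2N})^2=o(N)$ in number.
\end{itemize}
At least $N/(4r)$ indices with $f_j(\omega_n)=0$ remain. Let $n$ be one of them, and let $x=x_{n,i}$ satisfy $|x-\omega_n|\ge2\eps_n/K$. Since $\eps_n\to0$, Lemma \ref{phase} gives
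\[
2\ell e^{-m}\eps_n/K\le|\Theta(x)-\Theta(\omega_n)|\le\pi/4+o(1)\le\pi/2 .
\]
As $\cos\Theta(\omega_n)=0$, the sign of $f_j(x)$ is $\varsigma\operatorname{sign}(x-\omega_n)$, with $\varsigma$ independent of $i$. Using $|Mv|\ge e^{-m}|v|$, we also get
\[
|f_j(x)|\ge\ell e^{-2m}\eps_nK^{-1}|v(x)|\,|w(x)| .
\]
On the other hand, $\|M\|\le1$ and $\Delta=\Delta_{j,n}\le\eta\eps_n\le1$, so
\[
|f_j(x)-\tilde f_j(x)|\le\big((1+2\Delta)^2(1+\Delta)-1\big)|v(x)||w(x)|\le17\eta\eps_n|v(x)||w(x)|<|f_j(x)| .
\]
Thus $\tilde f_j(x)$ and $f_j(x)$ have the same strict sign. A small change of the parameters keeps these signs and makes all the test values nonzero. The resulting pattern locates every remaining $\omega_n$, so $\mathcal E_N$ occurs. \qed

\section{Construction of stabilizing dampings}
\begin{theorem}\label{suff}
Suppose that $\Lambda$ is contained in the union of a set $\Lambda_0\subset(0,\infty)$ with $\sum_{\omega\in\Lambda_0}1/\omega<\infty$ and of finitely many sequences
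\[
\{h(n+\theta)+\eps_n:\ n\ge1\},\qquad h>0,\quad\theta\in\R,\quad(\eps_n)\in\ell^2,
\]
each with its own $h$, $\theta$ and $(\eps_n)$. Then \eqref{sys} is passively stabilizable. If $\Lambda\subset h\mathbb N$, it is so in every time $T>\pi/h$.
\end{theorem}

Call a damping on $[0,\tau]$ a \emph{brake} if it is integrable on $[0,\tau']$ for each $\tau'<\tau$, but not on $[0,\tau]$. Under a brake, $|z_2|'\le\omega|z_1|-a|z_2|$ shows that $az_2\in L^1$. So each solution of \eqref{ode} extends absolutely continuously to $\tau$, and $z_2(\tau)=0$. The brake \emph{removes} $\omega$ if the solution starting from $e_1$ vanishes at $\tau$.

For example, under the brake $a(t)=2/(\tau-t)$, direct substitution shows that the solution with $y(0)=1$, $y'(0)=0$ is
\begin{equation}\label{explicit}
y(t)=\frac{\sin\omega t+\omega(\tau-t)\cos\omega t}{\omega\tau}.
\end{equation}
This brake removes every multiple of $\pi/\tau$.

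The next result solves an inverse spectral problem. Errors in $\ell^2$ are classical in such problems for impedance equations \cite{CM}; the point here is the constraint $a\ge0$.

\begin{proposition}\label{ell2}
If $\omega_n=h(n+\theta)+\eps_n$ with $h>0$ and $(\eps_n)\in\ell^2$, then one brake removes all but finitely many of the $\omega_n$.
\end{proposition}
\noindent\textbf{Proof}. After rescaling time and shifting the index, $h=\pi$ and $0\le\theta<1$.

\textit{Step 1: A nonnegative right inverse.} If $\theta\ne0$, choose an integer $k\ge1$ with $\cos2\pi k\theta<0$. If $\theta=0$, put $k=0$. Let $\tau=2k+2$, and define the bounded operator $\mathcal L_0:L^2(0,\tau)\to\ell^2$ by
\[
(\mathcal L_0g)_n=\int_0^\tau g(r)\sin(2\pi(n+\theta)r)\,dr,\qquad n\ge1 .
\]
By Theorem \ref{ingham}, it has a bounded linear right inverse $\mathcal R_0$ whose values are supported in $[0,2]$. For $g$ supported in $[0,2]$, set
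\[
\mathcal Ng(r)=\begin{cases}g(2-r),&\theta=0,\\ g(r-2k)-2\cos(2\pi k\theta)\,g(r-k),&\theta\ne0.\end{cases}
\]
This operator preserves nonnegativity, and $\mathcal L_0\mathcal Ng=-\mathcal L_0g$. Therefore
\[
\mathcal Rx=(\mathcal R_0x)^++\mathcal N\big((\mathcal R_0x)^-\big)
\]
is a Lipschitz map from $\ell^2$ to $L^2(0,\tau)$, with $\mathcal R0=0$, $\mathcal Rx\ge0$ and $\mathcal L_0\mathcal Rx=x$.

\textit{Step 2: The equations.} Choose $b\in(0,4]$ with $\theta(\tau+1)-b/4\in\frac12+\Z$. We look for a brake equal to $2q$ on $[0,\tau]$, where $q=\mathcal Rx$, and to $b/(\tau+1-t)$ on $(\tau,\tau+1)$.

On the second interval put $s=\tau+1-t$ and $\nu=(b+1)/2$, and let $\mathsf J_\nu$ be the Bessel function. Then $y=s^\nu\mathsf J_\nu(\omega s)$ solves the oscillator equation, and its state vanishes at $s=0$. At $s=1$ its state is $(\mathsf J_\nu(\omega),-\mathsf J_{\nu-1}(\omega))$. By the standard Bessel asymptotics, this vector is orthogonal to $(\cos\psi,\sin\psi)$ for an angle $\psi(\omega)=\omega-\pi b/4+O(1/\omega)$. So $\omega$ is removed if $(\cos\psi,\sin\psi)\,U(\tau,0;\omega)e_1=0$.

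In \eqref{kac} we have $\sigma=\tau-2r$, with $r=t_p-t_{p-1}+\dots\pm t_1\in[0,\tau]$. Let $G_p(q_1,\dots,q_p)$ be the density of the image under $r$ of the measure $\prod q_i(t_i)dt_i$ on the simplex. It is dominated by a convolution of the $|q_i|$ and their reflections, so $\|G_p\|_2\le\tau^{(p-1)/2}\prod\|q_i\|_2$. Hence $G(q)=\sum_{p\ge2}G_p(q,\dots,q)$ satisfies $G(0)=0$, and has Lipschitz constant $O(\varrho)$ on the ball of small radius $\varrho$ in $L^2$. With $\vartheta_n=\omega_n\tau+\psi(\omega_n)$, the frequency $\omega_n$ is removed if
\[
\cos\vartheta_n+\int_0^\tau(q+G(q))(r)\cos(\vartheta_n-2\omega_nr)\,dr=0 .
\]
By the choice of $b$, we have $\vartheta_n\in\pi/2+\pi\Z+\rho_n$ with $\rho_n=(\tau+1)\eps_n+O(1/n)$. So $(\rho_n)\in\ell^2$, and the condition becomes
\begin{equation}\label{moment}
\int_0^\tau(q+G(q))(r)\sin(2\omega_nr-\rho_n)\,dr=\sin\rho_n .
\end{equation}

\textit{Step 3: Fixed point.} Let $\mathcal L$ be obtained from $\mathcal L_0$ by using the kernels $\sin(2\omega_nr-\rho_n)$ for $n\ge n_0$, and let $c=(\mathbf 1_{n\ge n_0}\sin\rho_n)_n$. As $n_0\to\infty$, both $\|c\|$ and the Hilbert--Schmidt norm of $\mathcal L-\mathcal L_0$ tend to zero. For $n_0$ large, the map
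\[
x\longmapsto c-(\mathcal L-\mathcal L_0)\mathcal Rx-\mathcal LG(\mathcal Rx)
\]
is therefore a contraction of a small closed ball of $\ell^2$ into itself. Its fixed point satisfies $\mathcal L(q+G(q))=c$, which gives \eqref{moment} for all $n\ge n_0$. \qed

\medskip\noindent\textbf{Proof of Theorem \ref{suff}}. Start with an arbitrarily short brake, which sets the velocity of every mode to zero. Next apply one brake from Proposition \ref{ell2} for each of the sequences. The frequencies that remain have summable reciprocals. Remove them one at a time, following the ordering idea of \cite{GGH}, by the brakes \eqref{explicit} of lengths $\pi/\omega$.

Each of these brakes starts and ends with zero velocity, and the total length $T$ is finite. Every mode vanishes after finitely many brakes, so it is absolutely continuous on $[0,T]$. The modal energies are nonincreasing, and dominated convergence gives continuity in $\mathcal H$. If $\Lambda\subset h\mathbb N$, the initial brake followed by \eqref{explicit} with $\tau=\pi/h$ suffices. \qed

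\medskip
Theorems \ref{random} and \ref{suff} together give the exact tolerance.

\begin{corollary}\label{threshold}
Let $1\ge\eps_1\ge\eps_2\ge\cdots$ tend to zero. System \eqref{sys} is passively stabilizable for every choice of frequencies with $|\omega_n-n\pi|\le\eps_n$ if and only if $\sum\eps_n^2<\infty$.
\end{corollary}

\section{Applications}
\subsection{Wave equation}
Consider $y_{tt}+a(t)y_t=y_{xx}$ on $(0,1)$ with Dirichlet conditions, so that $\Lambda=\pi\mathbb N$. For any $\eta>0$, the damping
\[
a(t)=\frac2{\eta-t}\quad(0\le t<\eta),\qquad a(t)=\frac2{1+\eta-t}\quad(\eta\le t<1+\eta)
\]
stops every solution at time $1+\eta$. By Theorem \ref{rigid}, no passive control stops a state $(y_0,0)$ with all Fourier coefficients nonzero before time $1$, however small that state is. The infimal time is thus exactly $1$. In particular, a settling-time bound that tends to zero with the initial state, as in \cite{FLO}, is impossible here.

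A string with smooth positive density and tension has $\omega_n=hn+O(1/n)$, so it is also passively stabilizable. For $\omega_n=n\pi+\eta n^{-\gamma}\xi_n$ with $0<\eta\le1$ and $\xi_n$ as in Theorem \ref{random}, passive stabilization is always possible if $\gamma>1/2$, and almost surely impossible if $0<\gamma\le1/2$. The latter systems satisfy $(\mathbf H_1)$, $(\mathbf H_3)$, $(\mathbf H_4)$ and are arbitrarily small compact perturbations of the string. Hence $(\mathbf H_2)$ cannot be replaced, for passive feedback, by any condition that covers the string and is stable under such perturbations.

\subsection{Networks and composite strings}
Consider a finite connected network of uniform strings, with Kirchhoff or Dirichlet vertex conditions and at least one Dirichlet vertex. Its frequencies are the positive zeros of $\det(I-\mathsf Se^{i\omega\mathsf L})$, where $\mathsf S$ is unitary and $\mathsf L$ is positive diagonal \cite{BK}. All zeros of this function are real, so the following theorem applies. The link between factorization and progressions in such spectra goes back to Kurasov and Sarnak \cite{KS}.

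\begin{theorem}\label{network}
Let $\ell_1,\dots,\ell_p$ be rationally independent and let $\Pi\ne0$ be a Laurent polynomial. Suppose that $\Pi(e^{i\omega\ell_1},\dots,e^{i\omega\ell_p})$ has only real zeros, and that $\Lambda$ is its set of positive zeros. The following are equivalent:
\begin{enumerate}
\item[(a)] system \eqref{sys} is passively stabilizable;
\item[(b)] condition $(\mathbf S)$ holds;
\item[(c)] every irreducible factor of $\Pi$ has exactly two terms;
\item[(d)] $\Lambda$ is contained in finitely many arithmetic progressions.
\end{enumerate}
\end{theorem}
\noindent\textbf{Proof}. The implications (a)$\Rightarrow$(b) and (c)$\Rightarrow$(d) are immediate, and (d)$\Rightarrow$(a) is Theorem \ref{suff}. Suppose that $\Pi$ has an irreducible factor $Q$ with at least three terms, and put $\Phi(\omega)=Q(e^{i\omega\ell})$, where $\ell=(\ell_1,\dots,\ell_p)$. An exponential sum with at least two distinct real exponents has zeros of bounded multiplicity and positive density \cite{La}. So the positive zeros of $\Phi$ form a subset of $\Lambda$ of positive density. By Theorem \ref{rigid}, (b) fails if they meet every asymptotic progression $(\zeta_k)$ in a set of density zero.

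Let $h$ be the step, $g=e^{ih\ell}\in\mathbb T^p$, and let $\mathbb G$ be the closed group generated by $g$. The group $\{n\in\Z^p:h\,n\cdot\ell\in2\pi\Z\}$ has rank at most one. So each component of a coset of $\mathbb G$ is either $\mathbb T^p$ or a set $\{x^n=c\}$ with $n$ primitive. The polynomial $Q$ does not vanish identically on such a set, since it is not divisible by $x^n-c$. By analyticity, its zeros have Haar measure zero in each coset.

Put $F_\eta=\min(1,(2-|Q|/\eta)^+)$. The continuous functions $x\mapsto\int_{\mathbb G}F_\eta(xg')\,dg'$ decrease to $0$ as $\eta\downarrow0$, uniformly by Dini's theorem. The averages of $F_\eta(xg^i)$ over $0\le i<K$ converge uniformly to this integral, by Weyl's equidistribution theorem. Hence for each $\eps>0$ there are $\eta$ and $K$ such that, for every real $\zeta$, at most $\eps K$ of the points $\zeta+ih$, $0\le i<K$, satisfy $|\Phi|\le\eta$.

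Cut $(\zeta_k)$ into groups of $K$ consecutive terms. All groups, except a family of density zero, lie termwise within $\eta/\sup_\R|\Phi'|$ of an exact progression of step $h$. Each of these contains at most $\eps K$ zeros of $\Phi$. As $\eps$ is arbitrary, the proof is complete. \qed

\begin{corollary}
Consider $\rho(x)(y_{tt}+a(t)y_t)=(\tau(x)y_x)_x$ with Dirichlet ends. Let $\rho,\tau>0$ be constant on each of two segments, with different impedances $\sqrt{\rho\tau}$ and with travel times $t_1,t_2$. This string is passively stabilizable if $t_1/t_2$ is rational. Otherwise $(\mathbf S)$ fails.
\end{corollary}
\noindent\textbf{Proof}. The frequencies are the positive roots of $\sin\omega(t_1+t_2)+c\sin\omega(t_1-t_2)=0$, where the reflection coefficient satisfies $0<|c|<1$. If $t_1/t_2$ is rational, the roots form a periodic set and Theorem \ref{suff} applies. Otherwise put $x_j=e^{2i\omega t_j}$, so that the equation becomes
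\[
(x_1-c)x_2-(1-cx_1)=0 .
\]
Its roots $\omega$ are real, because the equation makes $|x_1|<1$ equivalent to $|x_2|>1$, and $|x_1|>1$ equivalent to $|x_2|<1$. The polynomial has four terms. It is irreducible, being of degree one in $x_2$ with coprime coefficients. Theorem \ref{network} concludes the proof. \qed

\subsection{Beam and plate equations}
The hinged beam on $(0,1)$ has frequencies $n^2\pi^2$, so it can be stopped in any time greater than $1/\pi$. The hinged rectangular plate $y_{tt}+a(t)y_t+\Delta^2y=0$, with sides $l_1,l_2$, has frequencies
\[
(\pi/l_1)^2(m^2+\alpha n^2),\qquad m,n\ge1,\qquad\alpha=l_1^2/l_2^2 .
\]

\begin{corollary}
The plate is passively stabilizable if $\alpha$ is rational. If $\alpha$ is irrational and not a Liouville number, then $(\mathbf S)$ fails.
\end{corollary}
\noindent\textbf{Proof}. In the rational case $\Lambda\subset h\mathbb N$ for some $h>0$. In the second case $\Lambda$ has positive density, and it lies in the spectrum of a Diophantine rectangular torus. The pair correlation theorem of Eskin, Margulis and Mozes \cite{EMM} then gives a constant $C$ such that, for every compact interval $I\subset(0,\infty)$,
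\[
\limsup_{R\to\infty}\frac1R\,\#\{(\omega,\omega')\in\Lambda^2:\ \omega,\omega'\le R,\ \omega'-\omega\in I\}\le C|I| .
\]
Assume $(\mathbf S)$. By Theorem \ref{rigid}, there is an asymptotic progression $(\zeta_k)$, of some step $h$, for which $\{k:\zeta_k\in\Lambda\}$ has positive upper density. By the pigeonhole principle there is $i\ge1$ such that $\{k:\zeta_k,\zeta_{k+i}\in\Lambda\}$ has upper density $c>0$. For each $\eta>0$ we have $|\zeta_{k+i}-\zeta_k-ih|<\eta$ outside a set of $k$ of density zero. Taking $I=[ih-\eta,ih+\eta]$ gives $c/h\le2C\eta$, which is false for small $\eta$. \qed

\section{Conclusion}
For second-order bilinear systems with passive velocity control, observability does not decide finite-time stabilizability. Arithmetic progressions of frequencies can be stopped, and square summability is the exact tolerance for monotone error bounds around the spectrum of the string. For networks of strings we obtained a complete criterion. The obstructions hold for all nonnegative measurable dampings, but they do not address sign-changing controls or Dirac impulses. The stabilizing dampings are time-dependent and unbounded, and we have not realized them by a static state feedback. That question remains open, as do the Liouville plates and a criterion for arbitrary spectra.

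\end{document}
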